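# HOW LONG TOPOLOGY SEPARATES POINTS OF VIEW: SHARP POLYNOMIAL CONTRACTION UNDER INDEPENDENT NODE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The point-of-view (POV) construction turns a graph and a sequence of categorical distributions into one distribution per node. We ask how long these distributions can stay apart. For the constant uniform sequence, they can disagree for $e^{\Omega(n)}$ levels on a connected $n$-node graph of bounded degree. We prove that independent noise removes this obstruction on every connected graph. Suppose that the logits are bounded by a constant, are independent across nodes and levels, and have Fisher information at most $\sigma^{-2}$. Then the construction contracts Hilbert's projective metric by a constant factor, in expectation, every $O(n^3D^2\log^2(2\Delta)/\sigma^2)$ levels, where $D$ is the diameter and $\Delta$ the maximum degree. Some bounded-degree graphs attain this order. For a fixed small smooth noise, the worst-case agreement time is $n^5$ up to logarithmic factors.

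The method extends to nonnegative matrices. Suppose that every product of $\ell$ consecutive factors is positive with entry ratios at most $e^H$. Birkhoff's theorem then gives contraction time $O(\ell e^H)$. If the factors are deterministic matrices multiplied by independent diagonal gates, with bounded logarithms of variance at least $\sigma^2$, we obtain $O(\ell+n(H+\log n)^2/\sigma^2)$. The gates may be two-valued, and the order $nH^2/\sigma^2$ is attained.

## 1 INTRODUCTION

Langari et al. (2026) proposed a way for topology to act on distributions over node-indexed attributes. Each supplied distribution $P^{(t)}$ gives a matrix $F_t=I+A\,\mathrm{diag}\big(P^{(t)}/(1-P^{(t)})\big)$. The point of view of node $v_i$ at level $m$ is the normalized $i$-th row of $F_1\cdots F_m-I$. They prove that all nodes share a limit in two cases: a constant positive sequence on a connected graph, and a convergent sequence on a complete graph. Their experiments use finite levels, incomplete graphs and evolving policies, and finite levels behave quite differently from the limit.

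This leaves a basic question. For how many levels does the position of a node continue to matter? The answer says how deep a POV representation can be before its rows coincide. It also says how much of a history of distributions is remembered.

For a lazy random walk on an undirected graph, the corresponding time is polynomial in $n$. POV normalizes after accumulating walks, and this changes the answer. Walks gain weight by staying in well-connected regions, so two such regions joined by a long path can stay separated for an exponential time. We show that independent noise at the nodes destroys every obstruction of this kind, and we find the worst-case rate. Our contributions are as follows:

**Polynomial contraction for nonnegative products.** Under bounded independent diagonal noise, we replace the exponential dependence on $H$ in Birkhoff's bound by a quadratic one (Theorem 4.1). The underlying nonnegative matrices may vary arbitrarily with time, provided that they are fixed in advance and products of $\ell$ factors have entry ratios at most $e^H$. The dependence on dimension, noise level and $H$ is optimal when $H\ge C\log(2n/\sigma)$ (Theorem 4.3).

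**Agreement on every connected graph.** For independent bounded logits with bounded Fisher information, all node-level POV distributions agree after polynomially many levels, and older history is forgotten at the same rate (Theorem 5.1). The supplied sequence need not converge or be stationary.

**The worst-case exponent.** We construct bounded-degree graphs on which this contraction time is optimal up to a constant (Theorem 5.3). The worst-case agreement time is exponential for the constant uniform sequence, and is $n^5$ up to logarithmic factors under a fixed small smooth noise (Corollary 5.4).

## 2 RELATED WORK

**Products of Nonnegative Matrices.** Birkhoff (1957) proved that a positive matrix contracts Hilbert's metric. His coefficient yields bounds on the gap between the first two Lyapunov exponents (Peres, 1992). This gap governs filter stability (Atar & Zeitouni, 1997) and ratio consensus (Gerencsér & Gerencsér, 2022; Gerencsér & Szemerédi, 2026). Projective contraction also gives synchronization for the KPZ equation on a torus (Rosati, 2019). On a general graph, Birkhoff's coefficient can be exponentially close to one in the diameter.

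**Gaps Created by Noise.** The closest quantitative result is due to Bednarski et al. (2025), who improve on Atnip et al. (2023). For bounded matrix sequences with additive noise of size $\epsilon$, they prove that all logarithmic singular-value gaps grow at rate at least a constant times $\epsilon^2$. Their noise has a density on all $n^2$ entries, so it does not preserve a graph, and their constant depends on that density. Drogin (2026) develops quantitative Furstenberg theory for large random transfer matrices. We treat only the first gap of nonnegative matrices. In exchange, we use only $n$ noise variables per factor, preserve all zero entries, allow discrete noise in Theorem 4.1, and obtain the optimal dimension dependence of the contraction time. We know of no earlier polynomial bound of this generality.

**Disorder and Graph Propagation.** Comparing a bounded boundary effect with square-root fluctuations is the argument of Imry & Ma (1975). Aizenman & Wehr (1990) made it rigorous, and Dario et al. (2024) gave quantitative versions. We borrow this principle. Our addition is to apply it to the positive and negative parts of one signed vector, whose logarithmic ratio is monotone along every trajectory. The example in Theorem 4.3 reduces to the random-field Ising chain (Derrida & Hilhorst, 1983), and our noise model follows smoothed analysis (Spielman & Teng, 2004). In graph learning, agreement of rows is a form of oversmoothing (Oono & Suzuki, 2020; Wu et al., 2023). Additive noise can prevent oversmoothing (Haghir Chehreghani, 2026), whereas the multiplicative noise studied here can accelerate it exponentially.

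## 3 NOTATION AND PRELIMINARIES

Let $\mathcal G$ be a connected simple undirected graph with nodes $v_1,\dots,v_n$, where $n\ge2$. Write $A$, $D$ and $\Delta$ for its adjacency matrix, diameter and maximum degree. Vector inequalities, quotients, logarithms and the product $\odot$ are coordinatewise. We write $u=u^+-u^-$ for the decomposition into positive and negative parts, and $\operatorname{osc}f=\max f-\min f$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Hilbert's metric on positive row vectors is
$$\mathsf d(x,y)=\operatorname{osc}\log(y/x).$$
For a positive matrix $R$, let $\operatorname{diam}R$ be the largest distance between two rows. Every factor $F_t$ below is nonnegative and has no zero row or column, so it does not increase $\mathsf d$. Put $R_m=F_1\cdots F_m$.

**Definition 3.1.** A random sequence $(F_t)$ is *$(\ell,H)$-positive* if, almost surely, every product of $\ell$ consecutive factors is positive and the ratio of any two of its entries is at most $e^H$. Its *contraction time* $t_{\rm c}$ is the least $T$ such that
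$$\mathbb E\,\mathsf d(xF_{s+1}\cdots F_{s+T},\,yF_{s+1}\cdots F_{s+T})\le\tfrac78\,\mathsf d(x,y)$$
for all $s\ge0$ and all $x,y>0$.

**Proposition 3.2.** *Let $(F_t)$ be independent and $(\ell,H)$-positive, and let $T\ge\max(t_{\rm c},\ell)$ be an integer. For $m\ge\ell$,*
$$\mathbb E\operatorname{diam}R_m\le2n^2He^{-m/(8T)}.$$
*The two largest singular values satisfy, almost surely,*
$$\liminf_{m\to\infty}\frac1m\log\frac{s_1(R_m)}{s_2(R_m)}\ge\frac1{8T}.$$

**Noise conditions.** The variables $\xi^{(t)}_j$ are always independent over both $t$ and $j$. Their laws may depend on $t$ and $j$. We use two conditions, with parameters $b,\sigma>0$.

- **(V)** Each variable takes values in $[-b,b]$ and has variance at least $\sigma^2$.
- **(S)** Each variable has a density $p$ that is absolutely continuous on $\mathbb R$, vanishes outside $[-b,b]$, and has Fisher information $\int_{p>0}(p')^2/p\le\sigma^{-2}$.

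By the Cramér–Rao inequality, (S) implies (V). Both imply $\sigma\le b$. An example is the *cosine noise of amplitude $\beta$*, with density $\beta^{-1}\cos^2(\pi z/2\beta)$ on $[-\beta,\beta]$ and Fisher information $\pi^2/\beta^2$. Adding independent cosine noise to any deterministic schedule in $[-b_0,b_0]$ gives (S), with $b=b_0+\beta$ and $\sigma=\beta/\pi$.

## 4 CONTRACTION UNDER DIAGONAL NOISE

We begin with general nonnegative factors, for which the mechanism is easiest to see.

### 4.1 THE CONTRACTION BOUND

Birkhoff's coefficient for a block of $\ell$ factors is at most $\tanh(H/2)$. This gives $t_{\rm c}=O(\ell e^H)$. Noise makes the dependence on $H$ quadratic.

**Theorem 4.1 (Polynomial contraction).** *Let $K_1,K_2,\dots$ be deterministic nonnegative $n\times n$ matrices without zero rows or columns. Let $F_t=\mathrm{diag}(e^{\xi^{(t)}})K_t$, where the noise satisfies (V). If $(F_t)$ is $(\ell,H)$-positive, then*
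$$t_{\rm c}\le2\ell+\Big\lceil32e^{4b}\,\frac{n\,(2H+\log 2n)^2}{\sigma^2}\Big\rceil .$$
*Under (S), the factor $e^{4b}$ can be omitted.*

The proof follows a signed vector $u_t=u_{t-1}F_t$. It weighs $u_t^+$ and $u_t^-$ by the future product, and takes the logarithm $\Phi_t$ of the ratio of the two weights. Cancellation removes the same weight from both parts, so $\Phi_t$ can only move away from zero. While both signs remain substantial, $|\Phi_t|=O(H+\log n)$. Yet $\Phi_t$ has a fixed positive covariance with the next layer of noise on the support of $u_t^+$. A bounded monotone sequence can sustain such covariances only for a limited time.

Taking $K_t=I+A$ gives the directed polymer on $\mathcal G$.

**Corollary 4.2.** *For $K_t=I+A$ and noise satisfying (V),*
$$t_{\rm c}\le Ce^{4b}\sigma^{-2}\,nD^2\,(b+\log2\Delta)^2 .$$
*Under (S), the factor $e^{4b}$ can be omitted.*

By Proposition 3.2, any fixed bounded nonconstant noise law therefore gives a Lyapunov gap of order at least $1/(n^3\log^2n)$ on every connected graph. Under (S), the bound also stays finite in the low-temperature limit, where $b$ and $\sigma$ grow in proportion.

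### 4.2 OPTIMALITY

**Theorem 4.3.** *Let $n$ be even, $0<\sigma\le1$ and $h\ge C\log(2n/\sigma)$. Split the indices into two equal blocks. Let $K_t$ have entries $1$ within blocks and $e^{-h}$ between blocks, and let each $\xi_j^{(t)}$ be uniform on $\{-\sigma,\sigma\}$. Then $F_t=\mathrm{diag}(e^{\xi^{(t)}})K_t$ is $(1,h+2\sigma)$-positive, and*
$$t_{\rm c}\ge c\,nh^2/\sigma^2 .$$

In this range, Theorem 4.1 is sharp up to an absolute constant.

## 5 AGREEMENT OF POINTS OF VIEW

We now treat the odds-weighted realization of Langari et al. (2026, Definitions 5.1 and 5.2). Let $P^{(t)}=\mathrm{softmax}(\xi^{(t)})$ and
$$w_j^{(t)}=\frac{P_j^{(t)}}{1-P_j^{(t)}},\qquad F_t=I+A\,\mathrm{diag}(w^{(t)}).$$
Then $\mathsf{pov}(v_i,\mathcal P,m)$ is row $i$ of $R_m-I$, normalized to sum to one.

Theorem 4.1 does not apply directly. The noise acts only on mass that crosses an edge, and the weights within a level are dependent.

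### 5.1 AGREEMENT ON CONNECTED GRAPHS

Define the *disagreement*
$$\delta_m=\max_{i,j}\big\|\mathsf{pov}(v_i,\mathcal P,m)-\mathsf{pov}(v_j,\mathcal P,m)\big\|_{\rm TV}.$$
To measure memory as well, let $\delta_m^*\ge\delta_m$ be the supremum of the same quantity when each of the two nodes may place its own arbitrary finite history before $P^{(1)},\dots,P^{(m)}$. These histories consist of distributions with all coordinates less than one.

**Theorem 5.1 (Agreement and forgetting).** *Let $\mathcal G$ be connected, and let the logits satisfy (S). Then*
$$t_{\rm c}\le T_{\mathcal G}:=\Big\lceil Ce^{12b}\,\frac{n^3D^2\log^2(2\Delta)}{\sigma^2}\Big\rceil,$$
*and, for every $m\ge1$,*
$$\mathbb E\,\delta_m^*\le Ce^{2b}n^4\exp\!\big(-m/(8T_{\mathcal G})\big).$$

The common distribution may keep moving. The theorem says that all nodes track it together, and that a window of polynomial length determines it to high accuracy. Gaussian noise costs only a subpolynomial factor.

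**Corollary 5.2.** *Fix $b_0\ge0$ and $s>0$. Let the logits be independent Gaussians with variance $s^2$ and means in $[-b_0,b_0]$. Uniformly over connected graphs and means, there is $m_0=n^{3+o(1)}D^2$ such that $\mathbb E\,\delta_m^*=O(1/n)$ for all $m\ge m_0$.*

### 5.2 THE SLOWEST GRAPHS

The extremal order is attained by two expanders joined by a path.

**Theorem 5.3 (Slow agreement).** *Let $n\ge C$ and $C\log n\le k\le n/3$, with $n-k$ even. There is a connected $n$-node graph with $\Delta\le C$ and $k\le D\le2k$ that has the following property. Suppose that the logits are i.i.d. with values in $[-\beta,\beta]$, where $0\le\beta\le1/60$. Then*
$$\Pr(\delta_m\ge4/5)\ge3/4\qquad\text{whenever}\qquad n\le m\le\min\{c\,n^3k^2/\beta^2,\ e^{k/10}\}.$$
*The first term in the minimum is infinite when $\beta=0$. If $\beta>0$ and $k\ge C\log(n/\beta)$, then also $t_{\rm c}\ge c\,n^3k^2/\beta^2$.*

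For cosine noise in the latter range, these graphs have $t_{\rm c}=\Theta(n^3D^2/\beta^2)$.

Let $t_{\rm agree}(\mathcal G)$ be the least $m_0$ such that $\mathbb E\delta_m\le1/4$ for all $m\ge m_0$. Maxima below are over connected $n$-node graphs.

**Corollary 5.4 (Worst-case agreement time).** *For the constant uniform sequence and large $n$,*
$$\max_{\mathcal G}t_{\rm agree}(\mathcal G)\ge e^{cn}.$$
*For i.i.d. cosine logits of fixed amplitude $0<\beta\le1/60$ and large $n$,*
$$c\,\frac{n^5}{\beta^2}\le\max_{\mathcal G}t_{\rm agree}(\mathcal G)\le C\,\frac{n^5\log^3n}{\beta^2}.$$

The exponent has a simple explanation. In the example, the logarithmic weight ratio of the two expanders fluctuates with variance of order at most $\beta^2/n^3$ per level. Agreement requires it to overcome a barrier of order $n$.

## 6 CONCLUSION

For a fixed distribution, topology can keep points of view apart for an exponential time. Under bounded independent noise with bounded Fisher information, it can do so only for a polynomial time, and the worst-case exponent is five. The same argument gives a sharp polynomial counterpart of Birkhoff's bound for nonnegative products with diagonal noise.

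The contraction times are sharp up to constants in the stated ranges, while a logarithmic gap remains for the agreement time. Our results require the noise laws to be fixed in advance. They do not cover a learner whose later policies react to earlier noise.

## REFERENCES

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130, 1990.

R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*, 35, 1997.

J. Atnip, G. Froyland, C. González-Tokman, and A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. Preprint, 2023.

S. Bednarski, J. DeWitt, and A. Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058, 2025.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

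P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. *Comm. Math. Phys.*, 405, 2024.

B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A*, 16, 1983.

R. Drogin. Quantitative Furstenberg theory for large random matrices. arXiv:2608.22543, 2026.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195, 2008.

B. Gerencsér and L. Gerencsér. Tight bounds on the convergence rate of generalized ratio consensus algorithms. *IEEE Trans. Automat. Control*, 67, 2022.

B. Gerencsér and L. Szemerédi. Convergence rate analysis of ratio consensus algorithms with column-allowable matrices. arXiv:2605.28455, 2026.

M. Haghir Chehreghani. Persistent Gaussian perturbations prevent oversmoothing in recurrent graph neural networks. arXiv:2607.28185, 2026.

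Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35, 1975.

A. Shiralinasab Langari, L. Yeganeh, and K. K. Nguyen. Modeling topological impact on node attribute distributions in attributed graphs. arXiv:2602.01454, 2026. We follow the revised manuscript of the same title.

K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

Y. Peres. Domains of analytic continuation for the top Lyapunov exponent. *Ann. Inst. H. Poincaré Probab. Statist.*, 28, 1992.

T. C. Rosati. Synchronization for KPZ. arXiv:1907.06278, 2019.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 51, 2004.

X. Wu, A. Ajorlou, Z. Wu, and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.

## A PROOFS OF THE THEOREMS

### PROOF OF PROPOSITION 3.2

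*Proof.* Any two rows of $R_\ell$ are within distance $2H$. Apply the contraction to successive independent blocks of length $T$, and sum over pairs of rows. Since $\ell\le T$ and $\log(8/7)>1/8$,
$$\mathbb E\operatorname{diam}R_m\le n^2H(7/8)^{\lfloor(m-\ell)/T\rfloor}\le2n^2He^{-m/(8T)}.$$

For $p,q>0$ we have $|p-q|\le\max(p,q)|\log(p/q)|$. Hence each $2\times2$ minor of $R_m$ has absolute value at most $s_1^2\operatorname{diam}R_m$. The matrix of these minors has operator norm $s_1s_2$, so $s_2/s_1\le n^2\operatorname{diam}R_m$. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

### THE SIGNED-VECTOR CONSTRUCTION

Both upper bounds use the following construction. Take $T+2\ell$ consecutive factors of an independent $(\ell,H)$-positive sequence, and relabel them $F_{1-\ell},\dots,F_{T+\ell}$. Fix a row vector $x>0$ and $f\in[-1,1]^n$. Put
$$x_t=xF_{1-\ell}\cdots F_t,\qquad u_t=(x\odot f)F_{1-\ell}\cdots F_t,\qquad f_t=u_t/x_t,$$
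$$r_t=F_{t+1}\cdots F_{T+\ell}\mathbf 1 .$$
Each coordinate of $f_{t+1}$ is a convex combination of coordinates of $f_t$. Thus the intervals $[\min f_t,\max f_t]$ are nested. Let $\mathcal F_t$ be generated by the noise up to level $t$, and define the stopping time
$$\tau=T\wedge\min\{t\ge0:\ \max f_t\le\tfrac12\ \text{ or }\ \min f_t\ge-\tfrac12\}.$$

**Lemma A.1.** *If $\mathbb E\tau\le T/2$ for every block and all such $x,f$, then $t_{\rm c}\le T+2\ell$.*

*Proof.* With probability at least $1/2$ we have $\tau<T$, and then $\operatorname{osc}f_{T+\ell}\le3/2$. Otherwise the oscillation is at most $2$. Its mean is therefore at most $7/4$. Let $M$ be the block product. Translating and rescaling $f$ gives
$$\mathbb E\operatorname{osc}\frac{(x\odot f)M}{xM}\le\frac78\operatorname{osc}f\qquad\text{for all }f\in\mathbb R^n.$$
Given $y>0$, take $f=\log(y/x)$ and $x^{[s]}=x\odot e^{sf}$. Then
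$$\log\frac{yM}{xM}=\int_0^1\frac{(x^{[s]}\odot f)M}{x^{[s]}M}\,ds .$$
Since $\operatorname{osc}$ is a seminorm, the claim follows. □

Define $Z=x_tr_t$, which does not depend on $t$, and $a_t^\pm=u_t^\pm r_t$. We have $|u_t|\le x_t$ and $(uF)^\pm\le u^\pm F$. Therefore
$$a_{t+1}^\pm\le a_t^\pm\le Z,\qquad a_t^+-a_t^-=u_tr_t\ \text{ does not depend on }t.\tag{1}$$

For $0\le t\le T$, the coordinate ratios of $x_t$ and of $r_t$ are at most $e^H$. If $0\le t<\tau$, each of $u_t^+$ and $u_t^-$ exceeds $x_t/2$ in some coordinate. Hence
$$u_t^\pm r\ge\tfrac12e^{-2H}(\max x_t)(\max r)\qquad\text{for }r\in\{r_t,r_{t+1}\}.\tag{2}$$

We will also use an elementary fact. If two positive nonincreasing sequences have a constant difference, then the logarithm of their ratio is monotone and has constant sign. The next lemma exploits this without requiring the logarithm to be adapted.

**Lemma A.2 (Monotone sums).** *Let $U_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[U_t\mid\mathcal F_t]=0$ and $\mathbb E[U_t^2\mid\mathcal F_t]\le n/\sigma^2$. Suppose that, almost surely, $(\Phi_t)_{0\le t<\tau}$ is monotone, has constant sign, and satisfies $|\Phi_t|\le L$. Then*
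$$\mathbb E\sum_{0\le t<\tau}\Phi_tU_t\le\frac{4L}{\sigma}\sqrt{n\,\mathbb E\tau}.$$

*Proof.* The process $N_k=\sum_{0\le t<k\wedge\tau}U_t$ is a martingale, and $\mathbb EN_T^2\le n\,\mathbb E\tau/\sigma^2$. When $\tau\ge1$, summation by parts gives
$$\sum_{0\le t<\tau}\Phi_tU_t=\Phi_{\tau-1}N_\tau-\sum_{t=1}^{\tau-1}(\Phi_t-\Phi_{t-1})N_t\le2L\max_{k\le T}|N_k| .$$
Doob's inequality bounds the expected maximum by $2(\mathbb EN_T^2)^{1/2}$. □

Under (S), let $\varsigma_j$ be $-p'/p$ evaluated at $\xi_j^{(t+1)}$, where $p$ is the density of that variable. For an $\mathcal F_t$-measurable set $S$, the *score* $U_t=\sum_{j\in S}\varsigma_j$ satisfies the hypotheses of Lemma A.2. Write $\mathbb E'$ for expectation over $\xi^{(t+1)}$ with all other levels fixed. For smooth $\Phi$, integration by parts gives
$$\mathbb E'[\Phi U_t]=\mathbb E'[\partial_S\Phi],\qquad\partial_S:=\sum_{j\in S}\frac{\partial}{\partial\xi_j^{(t+1)}}.\tag{3}$$

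### PROOF OF THEOREM 4.1

*Proof.* For $t<\tau$, put $\Phi_t=\log(a_t^+/a_t^-)$ and $L=2H+\log2n$. We have $Z\le n(\max x_t)(\max r_t)$, so (2) gives $a_t^\pm\ge e^{-L}Z$. By (1), $\Phi_t$ satisfies the hypotheses of Lemma A.2.

Fix all levels except $\xi=\xi^{(t+1)}$. This fixes the event $\{t<\tau\}$ and the set $S=\{j:u_t(j)>0\}$. On that event,
$$a_t^+=\sum_{j\in S}\gamma_je^{\xi_j},\qquad\gamma_j=u_t(j)\,(K_{t+1}r_{t+1})_j>0,$$
and the $\gamma_j$ are fixed. The quantity $a_t^-$ does not involve $\xi_j$ for $j\in S$. Thus, throughout $[-b,b]^n$ and for $j\in S$,
$$\frac{\partial\Phi_t}{\partial\xi_j}=\frac{\gamma_je^{\xi_j}}{\sum_{i\in S}\gamma_ie^{\xi_i}}\ge\pi_j:=e^{-2b}\frac{\gamma_j}{\sum_{i\in S}\gamma_i}.$$

The function $\Phi_t-\pi_j\xi_j$ is nondecreasing in $\xi_j$, so its covariance with $\xi_j$ is nonnegative. Take
$$U_t=\sum_{j\in S}\frac{\xi_j-\mathbb E\xi_j}{\operatorname{Var}\xi_j}.$$
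This satisfies the hypotheses of Lemma A.2, and $\mathbb E'[\Phi_tU_t]\ge\sum_{j\in S}\pi_j=e^{-2b}$ on $\{t<\tau\}$. Summing over $t$ gives
$$e^{-2b}\,\mathbb E\tau\le\frac{4L}\sigma\sqrt{n\,\mathbb E\tau}.$$
Hence $\mathbb E\tau\le16e^{4b}nL^2/\sigma^2$, and Lemma A.1 applies.

Under (S), use the score instead. Since $\partial_S\Phi_t=1$, equation (3) replaces $e^{-2b}$ by $1$. □

### PROOF OF COROLLARY 4.2

*Proof.* Every entry of a product of $D$ factors lies between $e^{-bD}$ and $(e^b(1+\Delta))^D$. Apply Theorem 4.1 with $\ell=D$ and $H=D(2b+\log(1+\Delta))$. To simplify the bound, use $n\le(2\Delta)^D$ and $\sigma\le b$. □

### PROOF OF THEOREM 4.3

*Proof.* Positivity is immediate. The factors preserve vectors that are constant on each block. The logarithmic ratio $z_t$ of the two block values satisfies
$$z_t=\psi(z_{t-1}+\eta_t),\qquad\psi(z)=\log\frac{e^z+e^{-h}}{1+e^{z-h}}.$$
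Here $\eta_t$ is the logarithm of the ratio of the two block sums of $e^{\xi^{(t)}}$. The $\eta_t$ are independent and centered. The Efron–Stein inequality gives $\operatorname{Var}\eta_t\le C\sigma^2/n$. Also, $|\psi(z)-z|\le e^{|z|-h}$.

Let $m\le cnh^2/\sigma^2$. The hypothesis on $h$ ensures that $h\ge100$ and $m\le e^{h/2}$. For small $c$, Kolmogorov's inequality gives, with probability at least $0.99$,
$$\max_{t\le m}|\eta_1+\dots+\eta_t|\le h/8 .$$
Start two trajectories at $z_0=\pm h/4$. On this event, induction shows that every argument of $\psi$ lies in $[-h/2,h/2]$, and that
$$|z_t-z_0-\eta_1-\dots-\eta_t|\le te^{-h/2}\le1 .$$
Their Hilbert distance starts at $h/2$ and ends at no less than $h/2-2$. Its expectation exceeds $\frac78\cdot\frac h2$, so $t_{\rm c}>m$. □

### PROOF OF THEOREM 5.1

Put $B=e^{2b}$ and $\nu=1/(n-1)$. Since $w_j=e^{\xi_j}/\sum_{i\ne j}e^{\xi_i}$,
$$\nu/B\le w_j\le B\nu .$$
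We first record two deterministic consequences.

**Lemma A.3.** *For logits in $[-b,b]$, the POV factors have the following properties.*

1. *They are $(\ell,H)$-positive, with $\ell=\lceil D/(\nu\Delta)\rceil$ and $H=D\log(B\Delta)+B(D+1)$.*
2. *If $r\ge0$ and $r\le BAr$, then $r'=F_tr$ satisfies $r'\le BAr'$.*

*Proof.* We have $\nu\Delta\le1$, so $\ell\ge D$. In a product of $\ell$ factors, an entry at graph distance $k\ge1$ is at least
$$\binom\ell k(\nu/B)^k\ge\Big(\frac{\ell\nu}{kB}\Big)^k\ge(B\Delta)^{-D}.$$
Diagonal entries are at least one. All row sums are at most $(1+B\nu\Delta)^\ell\le e^{B(D+1)}$. This proves the first claim.

For the second, $r'\le r+B\nu Ar$. Since $(A^2)_{ii}\ge1$, we also have $Ar'\ge Ar+(\nu/B)r$. Therefore
$$BAr'-r'\ge(1-\nu)(BAr-r)\ge0 .\qquad\square$$

We now prove the theorem.

*Proof.* Use the signed-vector construction with these $\ell$ and $H$. Since $\mathbf 1\le BA\mathbf 1$, every $r_t$ satisfies $r_t\le BAr_t$.

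**Separating cancellation from noise.** Fix $t<\tau$. Abbreviate $u=u_t$, $w=w^{(t+1)}$, $r=r_{t+1}$ and $y=uA$. Then
$$a_t^\pm=u^\pm r+u^\pm A(w\odot r).$$
Define
$$\tilde a_t^\pm=u^\pm r+y^\pm(w\odot r),\qquad\Phi_t=\log(\tilde a_t^+/\tilde a_t^-).$$
The vectors $u^+A-y^+$ and $u^-A-y^-$ are equal and nonnegative. Thus both differences $a_t^\pm-\tilde a_t^\pm$ equal a single number $c_t\ge0$. Since $u_{t+1}=u+y\odot w$,
$$a_{t+1}^\pm\le\tilde a_t^\pm=a_t^\pm-c_t.\tag{4}$$

The row sums of $F_{t+1}$ are at most $1+B$, so $Z\le n(1+B)(\max x_t)(\max r)$. By (2),
$$e^{-L}Z\le\tilde a_t^\pm\le Z,\qquad L:=2H+\log\big(2n(1+B)\big).\tag{5}$$
By (1), (4) and (5), $\Phi_t$ satisfies the hypotheses of Lemma A.2.

Put $\mu_t=\min(a_t^+,a_t^-)$. Then $\mu_{t+1}\le\mu_t-c_t$, and $\mu_t-c_t\ge e^{-L}Z$ for $t<\tau$. Telescoping gives
$$\sum_{t<\tau}\frac{c_t}{\mu_t}\le\sum_{t<\tau}\log\frac{\mu_t}{\mu_t-c_t}\le L.\tag{6}$$

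**Sensitivity to the next level.** We have $A(w\odot r)\ge(\nu/B^2)r$. Consequently $u^\pm A(w\odot r)\ge g\,a_t^\pm$, where $g=1/(B^2n)$. It follows that
$$q^\pm:=\frac{y^\pm(w\odot r)}{\tilde a_t^\pm}\ge\frac{u^\pm A(w\odot r)-c_t}{a_t^\pm}\ge g-\frac{c_t}{\mu_t}.$$

Let $S=\{j:y_j>0\}$, which is $\mathcal F_t$-measurable, and write $P=P^{(t+1)}$. Differentiating the odds gives
$$\partial_S\log w_j=\frac{1-P(S)}{1-P_j}\quad(j\in S),\qquad\partial_S\log w_j=-\frac{P(S)}{1-P_j}\quad(j\notin S).$$
The vectors $u,y,r$ do not depend on $\xi^{(t+1)}$. Moreover, $y^+$ is supported on $S$ and $y^-$ on its complement. Hence
$$\partial_S\Phi_t\ge(1-P(S))\,q^++P(S)\,q^-\ge g-\frac{c_t}{\mu_t}.\tag{7}$$

**Contraction.** Apply (3), sum (7) over $t<\tau$, and use (6) and Lemma A.2. This gives
$$g\,\mathbb E\tau\le\frac{4L}\sigma\sqrt{n\,\mathbb E\tau}+L,\qquad\text{so}\qquad\mathbb E\tau\le\frac{16nL^2}{g^2\sigma^2}+\frac{2L}g .$$
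Since $n\le(2\Delta)^D$, we have $L\le CBD\log(2\Delta)$. Also $\ell\le nD$ and $\sigma^2\le b^2\le B$. Lemma A.1 now yields $t_{\rm c}\le T_{\mathcal G}$, with $T_{\mathcal G}\ge\max(\ell,Bn)$.

**Agreement.** After any prefix, the unnormalized POV of $v_i$ is $xR_m-e_i$, where $e_i$ is the $i$-th unit row vector and $x\ge e_i$. Its normalization differs from that of $xR_m$, in total variation, by at most
$$(xR_m\mathbf 1)^{-1}\le(1+\nu/B)^{-m}\le e^{-m/(2Bn)}.$$
The normalization of $xR_m$ is a convex combination of the normalized rows of $R_m$. Total variation between positive probability vectors is at most their Hilbert distance. Therefore, for $m\ge\ell$,
$$\delta_m^*\le\operatorname{diam}R_m+2e^{-m/(2Bn)}.\tag{8}$$
Proposition 3.2 and $H\le CBn^2$ give the stated bound. For $m<\ell$, the bound holds because $\delta_m^*\le1$. □

### PROOF OF COROLLARY 5.2

*Proof.* Let $\varphi$ be the standard Gaussian density. Put $\rho=5\sqrt{\log n}$ and $\chi(z)=\min\{1,(\rho+1-|z|)^+\}$. The density proportional to $\chi^2\varphi$ has normalizing constant at least $1/2$. Its Fisher information is at most $2\int(2\chi'-z\chi)^2\varphi\le20$. Its total variation distance from $\varphi$ is at most $2e^{-\rho^2/2}\le2n^{-12}$.

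Replace each standardized Gaussian by a variable with this density. The new logits satisfy (S), with $\sigma=s/\sqrt{20}$ and $b=b_0+s(\rho+1)$. Since $e^{12b}=n^{o(1)}$, Theorem 5.1 bounds their expected $\delta^*_{m_0}$ by $1/n$, for some $m_0=n^{3+o(1)}D^2$.

For large $n$ we have $m_0\le n^6$. The two models can then be coupled over $m_0$ levels with failure probability at most $2n^{-5}$. For larger $m$, apply this argument to the last $m_0$ levels and treat the earlier ones as part of the prefix. □

### PROOF OF THEOREM 5.3

Fix an even absolute constant $d$ large enough that $\sqrt6\,d^{3/4}+5/2\le d/25$. Put $N=(n-k)/2$, so that $k\le N$ and $N\ge n/3$.

We use the following consequence of Friedman (2008). For every sufficiently large $N$, there is a simple $d$-regular graph $\mathcal X$ on $N$ nodes with
$$\big\|A_{\mathcal X}-\tfrac dN\mathbf 1\mathbf 1^\top\big\|_{2\to2}\le3\sqrt d .$$
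Its diameter is $O(\log N)$, because every entry of $A_{\mathcal X}^t$ is at least $d^t/N-(3\sqrt d)^t$.

Take two copies $\mathcal X_1,\mathcal X_2$, and join corresponding nodes by a path with $k$ internal nodes. The resulting graph $\mathcal G$ has the required degree and diameter. Put $\mathcal G_1=\mathcal G-\mathcal X_2$ and $\mathcal G_2=\mathcal G-\mathcal X_1$. Let $F_t^{[a]}$ be the principal submatrix of $F_t$ on $\mathcal G_a$, and define
$$Z_a(s,t)=\frac1N\mathbf 1_{\mathcal X_a}^\top F_{s+1}^{[a]}\cdots F_t^{[a]}\mathbf 1_{\mathcal X_a}.$$

For a vector $z$ on $\mathcal G_a$, let $\bar z$ be its average over $\mathcal X_a$, and put
$$\|z\|_*=\Big(\frac1N\sum_j\big(2^{\operatorname{dist}(j,\mathcal X_a)}|z_j|\big)^4\Big)^{1/4}.$$
Call $z\ge0$ *balanced* if $\|z-\bar z\mathbf 1_{\mathcal X_a}\|_*\le\bar z/2$. The vector $\mathbf 1_{\mathcal X_a}$ is balanced.

**Lemma A.4.** *Multiplication by $F_t^{[a]}$, on either side, preserves balanced vectors. It multiplies their average by at least $1+4\nu d/5$.*

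*Proof.* Write the adjacency matrix of $\mathcal G_a$ as $A_a=\frac dN\mathbf 1_{\mathcal X_a}\mathbf 1_{\mathcal X_a}^\top+\Gamma$. The expander part of $\Gamma$ has norm at most $3\sqrt d$ on $\ell^2$ and at most $2d$ on $\ell^\infty$. By Riesz–Thorin interpolation, its norm on $\ell^4$ is at most $\sqrt6\,d^{3/4}$. The path part has norm at most $5/2$ for $\|\cdot\|_*$. Thus $\|\Gamma z\|_*\le(d/25)\|z\|_*$.

Since $\beta\le1/60$, we have $|w_j/\nu-1|\le1/25$. Both maps $z\mapsto z+w\odot A_az$ and $z\mapsto z+A_a(w\odot z)$ therefore have the form
$$z'=z+\nu d\,(\bar z\mathbf 1_{\mathcal X_a}+\varepsilon),\qquad\|\varepsilon\|_*\le\tfrac3{25}\|z\|_* .$$
If $z$ is balanced, then $\|z\|_*\le3\bar z/2$, so $|\bar\varepsilon|\le\|\varepsilon\|_*\le\bar z/5$. Hence
$$\bar z'\ge(1+\tfrac45\nu d)\,\bar z,\qquad\|z'-\bar z'\mathbf 1_{\mathcal X_a}\|_*\le(\tfrac12+\tfrac25\nu d)\,\bar z\le\bar z'/2 .\qquad\square$$

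We now prove the theorem.

*Proof.* **Consequences of balance.** Let $z,z'$ be balanced. Since $\mathcal G_a$ has at most $2N$ nodes, Hölder's inequality gives
$$\big|N^{-1}\langle z,z'\rangle-\bar z\bar z'\big|\le\tfrac{\sqrt2}4\,\bar z\bar z'.\tag{9}$$
Apply this to forward and backward products started from $\mathbf 1_{\mathcal X_a}$. For $s\le t\le t'$,
$$\frac12\le\frac{Z_a(s,t')}{Z_a(s,t)Z_a(t,t')}\le\frac32.\tag{10}$$
At each internal path node $j$, a balanced vector also satisfies
$$z_j\le N^{1/4}2^{-\operatorname{dist}(j,\mathcal X_a)}\bar z.\tag{11}$$

**Fluctuations are small.** Fix $t\le m$, and put
$$z=\mathbf 1_{\mathcal X_a}^\top F_1^{[a]}\cdots F_{t-1}^{[a]},\qquad z'=F_{t+1}^{[a]}\cdots F_m^{[a]}\mathbf 1_{\mathcal X_a}.$$
Both vectors are balanced, and neither depends on $\xi^{(t)}$. By $F_t^{[a]}\ge I$ and (9), we have $Z_a(0,m)\ge\bar z\bar z'/2$. Thus
$$0\le\frac{\partial\log Z_a(0,m)}{\partial\log w_j^{(t)}}\le\hat q_j:=\frac{4\nu\,(zA_a)_j\,z_j'}{N\bar z\bar z'},$$
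where we set $\hat q_j=0$ outside $\mathcal G_a$. Balance and bounded degree give
$$\sum_j\hat q_j^2\le\frac{16\nu^2\,\|zA_a\|_4^2\,\|z'\|_4^2}{N^2\bar z^2\bar z'^2}\le\frac C{n^3}.$$

We have $\partial\log w_j/\partial\xi_j=1$, and $|\partial\log w_j/\partial\xi_i|\le2\nu$ for $i\ne j$. The derivative of $\log Z_a(0,m)$ in $\xi_i^{(t)}$ is therefore at most $\hat q_i+2\nu\sum_j\hat q_j$ in absolute value. These bounds do not depend on $\xi^{(t)}$, and their squares sum to at most $C/n^3$. The Efron–Stein inequality gives
$$\operatorname{Var}\log Z_a(0,m)\le C\beta^2m/n^3 .$$

Put $Y(s,t)=\log Z_1(s,t)-\log Z_2(s,t)$. It has mean zero, by the reflection symmetry of $\mathcal G$. By (10), it is additive over adjacent intervals up to an error of $\log3$. Since $Y(t,m)$ is independent of $\mathcal F_t$,
$$\big|\mathbb E[Y(0,m)\mid\mathcal F_t]-Y(0,t)\big|\le\log3 .$$
Suppose $m\le cn^3k^2/\beta^2$, with $c$ small. By Doob's inequality, the martingale $\mathbb E[Y(0,m)\mid\mathcal F_t]$ stays in $[-k/20,k/20]$ with probability at least $3/4$. On this event,
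$$|Y(s,t)|\le k/10+3\log3\le k/8\qquad(0\le s\le t\le m).\tag{12}$$
Assume (12) for the rest of this step and the next two.

**Crossings have little weight.** Entries of $R_m$ are total weights of walks that may either wait or cross an edge at each level. Consider walks starting in $\mathcal X_1$. Cut such a walk when it first enters $\mathcal X_2$, when it next enters $\mathcal X_1$, and so on. Call these times its crossings.

A segment that starts in $\mathcal X_a$ at time $s$ and crosses at time $t$ stays in $\mathcal G_a$ until time $t-1$. At that time it is at distance $k$ from $\mathcal X_a$, and its last step has weight at most one. By (11), all such segments together have weight at most
$$N^{1/4}2^{-k}Z_a(s,t-1)\le N^{1/4}2^{-k}Z_a(s,t).$$
Final segments, from time $s$ to time $m$, have total weight at most $2NZ_a(s,m)$.

For a walk with $p\ge1$ crossings, use (12) to replace each $Z_2$ by $Z_1$. This costs a factor of at most $e^{pk/4}$. Then use (10) to join the $p+1$ intervals, at a cost of at most $2^p$. There are at most $m^p$ choices of crossing times. The total weight of walks with at least one crossing is therefore at most
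$$2NZ_1(0,m)\sum_{p\ge1}\big(2mN^{1/4}2^{-k}e^{k/4}\big)^p\le e^{-k/5}NZ_1(0,m).\tag{13}$$
Here we used $m\le e^{k/10}$ and $k\ge C\log n$.

**Disagreement.** Walks from $\mathcal X_1$ without crossings contribute $NZ_1(0,m)$ to $\mathcal X_1$. By (11), they contribute at most $N^{1/4}Z_1(0,m)$ to the path. For $m\ge n$, Lemma A.4 gives $Z_1(0,m)\ge2$. Subtracting the identity therefore leaves weight at least $NZ_1(0,m)/2$ in $\mathcal X_1$.

Together with (13), this shows that $\mathbf 1_{\mathcal X_1}^\top(R_m-I)$ has at least $9/10$ of its mass in $\mathcal X_1$. Some node of $\mathcal X_1$ must then have a POV with this property. The same argument applies to $\mathcal X_2$, so $\delta_m\ge4/5$.

**Contraction time.** On the event (12), inequality (13) and its counterpart for $\mathcal X_2$ also give, for $m\ge\ell$,
$$\mathsf d\big(\mathbf 1_{\mathcal X_1}^\top R_m,\ \mathbf 1_{\mathcal X_2}^\top R_m\big)\ge2k/5 .$$
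Here $\ell\le2nk$ is as in Lemma A.3. At level $\ell$, the same distance is at most $2H\le Ck$.

If $\beta>0$ and $k\ge C\log(n/\beta)$, we may take $m=\lfloor cn^3k^2/\beta^2\rfloor\ge2\ell$. Taking expectations and iterating the contraction yields
$$\frac34\cdot\frac{2k}5\le Ck\,(7/8)^{\lfloor(m-\ell)/t_{\rm c}\rfloor}.$$
Thus $t_{\rm c}\ge c'm$ for an absolute constant $c'>0$. □

### PROOF OF COROLLARY 5.4

*Proof.* Choose $k\in[n/3-2,n/3]$ with $n-k$ even. Theorem 5.3 gives $\mathbb E\delta_m\ge3/5$ throughout its range of $m$. For $\beta=0$, that range extends to $e^{k/10}$. For fixed $\beta>0$ and large $n$, it extends to $cn^5/\beta^2$. This proves both lower bounds.

The upper bound follows from Theorem 5.1 with $b=\beta$, $\sigma=\beta/\pi$ and $D,\Delta<n$. □
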